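# Smooth Transformers Are Identifiable on Zero-Probability Prompts

Claude

*Autonomous unpublished manuscript*

## Abstract

The test loss ignores prompts of probability zero, so an unrestricted autoregressive model is not identifiable on them. We prove that the architecture alone can remove this freedom. We study causal softmax Transformers with analytic nonlinearities and no positional encoding, of any depth and width. Take as many documents as there are tokens, with linearly independent token counts. Two such Transformers that agree along all concatenations of these documents agree on every prompt that opens with a long enough concatenation. For standard smooth activations without normalization layers, they agree on all prompts. Three case studies develop this result: (1) a necessary and sufficient condition for identifiability from any regular language; (2) the exact set of identified prompts for $a^nb^n$, where packing documents makes rule extrapolation identifiable; and (3) a bound for approximate agreement at finite length.

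## 1 Introduction

| Training contexts | Identified for unrestricted models | Identified for Transformers |
|---|---|---|
| $a^nb^n$, single documents | the support | among $\{a,b\}$-prompts, exactly $a^*b^*$ |
| $a^nb^n$, packed documents | the support | every $\{a,b\}$-prompt |
| Dyck prefixes | the support | every prompt |
| Packed documents with full-rank counts | the support | every prompt |

*Table 1: **Prompts on which predictions are determined by in-distribution predictions.** The last column refers to the branch-free Transformers of §3.*

Reizinger et al. (2024) argue that minimal test loss cannot explain how language models behave out of distribution. Their first example is *rule extrapolation*. The language $a^nb^n$ obeys a counting rule (R1: equally many $a$s and $b$s) and an order rule (R2: no $a$ after a $b$). A prompt that breaks R2 has probability zero, so the loss does not decide whether its completion respects R1. They ask which inductive biases settle such questions.

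Their argument lets a model choose each conditional distribution separately. A Transformer uses the same weights on every prompt, but with arbitrary depth and width it might be expected to have the same freedom. **We show that for smooth Transformers this freedom disappears under a rank condition on token counts**, even when the training language contains an exponentially small fraction of all strings. Our **contributions** are:

- an identifiability theorem for zero-probability prompts, with no assumption of genericity or equal model size (§3);
- a complete criterion for regular languages (§3.1);
- the exact answer for $a^nb^n$, and a condition that forces the counting rule to extrapolate (§3.2);
- a stable version for hidden Markov sources (§3.3).

## 2 Background

**Identifiability and rule extrapolation.** Mészáros et al. (2024) compare architectures empirically and propose a normative account based on simplicity priors. Diversity conditions in representation learning recover features from a model's input-output map (Khemakhem et al., 2020; Roeder et al., 2021). Our condition has a similar form, but recovers the map itself outside the support.

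**Generalization beyond the support.** Length-generalization theorems pass from agreement on all short strings to agreement on long ones (Huang et al., 2025; Izzo et al., 2025; Henry et al., 2026). In our setting, patterns may be missing at every length. Kalavasis et al. (2024) prove transfer inequalities for low-degree polynomials, including linear attention. Closest in method, Tong et al. (2026) study unsupported instructions by analytic continuation along paths of input embeddings. We know of no earlier criterion for when a discrete language determines a deep softmax Transformer.

**Borrowed tools.** The first-order case of our Lemma A.1 is the familiar decay of a token's influence under soft attention (Hahn, 2020). We use the expansion of words due to Magnus (1935) and the associated finite differences (cf. Pin and Silva, 2014). That full rank in the abelianization controls all nilpotent quotients is classical (cf. Stallings, 1965); we need a version with exponential bounds. Passing from concatenations to a subgroup parallels Pin and Reutenauer (1991). Our interpolation of sums follows Nörlund (1924).

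## 3 Identifiability in smooth Transformers

Let $\Sigma$ be a finite vocabulary. The *count vector* of a word lists how often each letter occurs. We write $W^*$ for all concatenations of words from $W$, including the empty one.

A word $x_1\dots x_n$ is preceded by a start token $x_0$ and embedded as $h_t=E(x_t)$. Each of finitely many layers applies

$$
h_t\leftarrow\Phi(h_t,A_t^1,\dots,A_t^H),\qquad
A_t^i=\frac{\sum_{s=0}^t e^{\langle Q_i(h_t),K_i(h_s)\rangle}\,V_i(h_s)}{\sum_{s=0}^t e^{\langle Q_i(h_t),K_i(h_s)\rangle}} .
$$

A **Transformer function** is $f(x)=\mathrm{Out}(h_n)\in\mathbb R$. The maps $\Phi,Q_i,K_i,V_i,\mathrm{Out}$ are arbitrary real-analytic maps between Euclidean spaces and may differ across layers. This covers residual connections, GELU, SwiGLU, and LayerNorm or RMSNorm with a positive stabilizer.

We call $f$ **branch-free** if each of these maps is a composition of maps whose coordinates are quotients of real entire functions, with denominators that have no real zero. GELU, SwiGLU, tanh and softmax qualify. The square root in a normalization layer does not.

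Both classes are closed under linear combinations, by running networks in parallel. In particular, the difference $q(y\mid\cdot)-q'(y\mid\cdot)$ between two language models is a Transformer function.

**Definition 3.1.** A set of contexts $S$ *identifies* a prompt $x$ if every branch-free Transformer function that vanishes on $S$ also vanishes at $x$.

If $x$ is not identified, we can add a multiple of a witness to one logit of any model. This selects any greedy token at $x$ and changes nothing on $S$.

**Theorem 1 (Identifiability off the support).** *Let $W$ be a finite set of words whose count vectors span $\mathbb R^\Sigma$, and let $f$ be a Transformer function. There is $N_0$ such that, for all words $u,t$ with $|u|\ge N_0$ and every letter $\sigma$,*

$$
f(uxt\sigma)=0\ \text{ for all }x\in W^*
\quad\Longrightarrow\quad
f(uv\sigma)=0\ \text{ for all }v\in\Sigma^* .
$$

*If $f$ is branch-free, one can take $N_0=0$.*

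*Proof (Sketch).* After a prefix of length $N$, the joint effect of inserting $k$ tokens is at most $(Ck/N)^k$. The rank condition lets us imitate $v$, up to such $k$-th order effects, by a signed combination of words in $W^*$. Hence $f(uw^nv\sigma)$ is exponentially small in $n$ for a nonempty $w\in W$. This sequence extends to a bounded holomorphic function on a sector wider than a half-plane, where exponential decay forces it to vanish. We then continue it back to $n=0$. The proof is in Appx. C. ∎

Every letter occurs in some word of $W$, so **the prefixes of $W^*$ identify every prompt**. Dyck prefixes do too: take the words $(_i$ and $(_i\,)_i$ for each bracket type. For strings that avoid $bb$, take $W=\{a,ab\}$.

**Periodic positions and local features.** Suppose each token is annotated with its position modulo a fixed period, or with a fixed number of preceding tokens. This includes periodic rotary encodings and $k$-gram embeddings. The annotated tokens are the edges of a finite graph, and prompts are walks in it.

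**Proposition 2.** *Let $\Sigma$ be the edge set of a connected directed graph. Let $W$ be a finite set of closed walks at one vertex whose count vectors span the nonzero cycle space. Then Theorem 1 holds for all walks $v,t$ that start at this vertex and have the same endpoint.*

### 3.1 Case Study: Regular languages

Regular languages include the supports of all finite hidden Markov models (HMMs).

**Theorem 3 (Dichotomy).** *Let $S$ be regular and $\sigma$ a letter. Take a finite automaton for $\{x:x\sigma\in S\}$ in which every state lies on an accepting path. The following are equivalent.*

1. *$S$ identifies every prompt ending in $\sigma$.*
2. *At some state, the count vectors of the loops span $\mathbb R^\Sigma$.*

*If (2) fails, there is a two-layer branch-free $f$ that vanishes on $S$, such that every word $u$ has an extension with $f(uv\sigma)\ne0$.*

*Proof (Sketch).* Theorem 1 gives sufficiency. If (2) fails, the running counts of each word in $S$ lie on boundedly many hyperplanes. Attention computes their moment matrix, and its determinant is the witness. See Appx. C. ∎

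> **Conserved counts are the only obstruction for regular languages.** Identifiability fails exactly when every strongly connected component has a nonzero linear combination of counts that vanishes on all its loops. In particular, $|\Sigma|$ packed documents can identify every prompt, and fewer cannot.

### 3.2 Case Study: Rule extrapolation on $a^nb^n$

Let $d_n=a^nb^n\#$ for $n\ge1$, where $\#$ ends a document. Let $S_{\rm single}$ consist of the nonempty prefixes of these documents, and $S_{\rm packed}$ of the nonempty prefixes of their concatenations. Neither set is regular, and the documents do not have full-rank counts. We can still determine the identified prompts.

**Theorem 4.**

1. *$S_{\rm single}$ identifies a prompt in $\{a,b\}^+$ if and only if the prompt obeys R2.*
2. *$S_{\rm packed}$ identifies a prompt if and only if each of its completed documents obeys R1. In particular, it identifies all of $\{a,b\}^+$.*

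*For general Transformer functions, the positive part of (2) holds for prompts that open with a sufficiently long run of training documents.*

Identifiability says that two models extrapolate alike. The next result describes how a single model extrapolates. Call $f$ *order-blind* on a set if its value there depends only on the count vector and the last letter.

**Theorem 5 (Counting rules extrapolate).** *Let $f$ be branch-free. If $f$ is order-blind on $S_{\rm packed}$, it is order-blind on $\{a,b\}^+$. If it is order-blind on the prefixes of $W^*$, with $W$ as in Theorem 1, it is order-blind on $\Sigma^+$.*

Suppose a model is order-blind on $S_{\rm packed}$ and its greedy predictions there are grammatical. Give it any prompt in $\{a,b\}^+$ that ends in $b$ and has at least as many $a$s as $b$s. By Theorem 5, it supplies exactly the missing $b$s and stops. For single documents this implication fails: every function is order-blind on $S_{\rm single}$, and prompts that break R2 are not identified. The proofs are in Appx. D.

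> **Packing changes what is identifiable.** Single documents leave behaviour after a violation of R2 free. Concatenations of the same documents determine it, although no document violates R2.

### 3.3 Case Study: Approximate agreement at finite length

**Theorem 6 (Stability).** *Let $p$ be an irreducible finite HMM. Assume that the words it can emit along closed walks have count vectors spanning $\mathbb R^\Sigma$. Let $f$ be a Transformer function with $|f|\le1$. There are $C=C(p)$ and $\rho=\rho(f)>0$ such that, for all integers $N,m,k\ge1$,*

$$
\mathbb E_{u\sim p,\,|u|=N}\ \max_{1\le|v|\le m}|f(uv)|
\ \le\ \Big(C\frac{m+k}{k}\Big)^{k}\varepsilon+\Big(C\frac{m+k}{\rho N}\Big)^{k},
$$

*where $\varepsilon=\max_{N<n\le N+Ck}\mathbb E_p|f(x_{1:n})|$.*

The maximum includes all ungrammatical continuations. For fixed $k$, an in-distribution discrepancy of $N^{-k}$ gives an out-of-distribution discrepancy of $O((m/N)^k)$. For a violation of bounded length, the two bounds have the same order. The proof is in Appx. E.

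To connect this with the loss, let $q$ and $q'$ both have KL divergence at most $\eta$ from $p$ on documents longer than $N+Ck$. The chain rule and Pinsker's inequality give $\varepsilon\le\sqrt{2\eta}$ for $f=q(y\mid\cdot)-q'(y\mid\cdot)$.

## 4 The saturation regime

Reizinger et al. ask what distinguishes models whose test loss is already minimal. Our results show that zero probability alone is no evidence that such models can differ on a prompt. Three limits apply.

**(i) Architecture.** Some restrictions are necessary. The ReLU of the frequency of closing minus opening brackets vanishes on all Dyck prefixes, but not everywhere. A previous-token head can detect a forbidden bigram. We also do not cover non-periodic positional encodings, including standard RoPE. The experiment of Reizinger et al. uses ReLU and positional encodings, so it lies outside our class.

**(ii) Exactness.** Theorems 1 and 3–5 assume exact identities on contexts of unbounded length. This is stronger than equal average loss. Theorem 6 needs only approximate agreement, but is informative only after a long prefix.

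**(iii) Hard constraints.** A softmax never outputs an exact zero. Very small loss on a source with forbidden tokens requires large logits, which can decrease $\rho$.

## 5 Discussion: what remains open?

**Question 5.1.** Does Theorem 1 extend to rotary encodings with irrational frequencies? The sums in Appx. B then involve small divisors.

**Question 5.2.** Is the prefix length $N_0$ needed for networks with RMSNorm?

**Question 5.3.** Is identifiability from a context-free language decidable? Theorem 4 shows that the rank of the documents' counts does not settle which prompts are identified.

## 6 Conclusion

A smooth Transformer generally cannot change its predictions off the training support while preserving them on it. For regular languages, a rank computation decides when it can. For $a^nb^n$, the answer depends on whether documents are packed. Weight sharing and analyticity thus form an inductive bias that can make rule extrapolation identifiable, independently of the optimizer.

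## References

- Hahn (2020). Theoretical limitations of self-attention in neural sequence models. *TACL*.
- Henry, Rizvi-Martel, Hahn (2026). Quantitative generalization bounds for multi-layer Transformers. arXiv:2610.35715.
- Huang et al. (2025). A formal framework for understanding length generalization in Transformers. *ICLR*.
- Izzo, Nichani, Lee (2025). Quantitative bounds for length generalization in Transformers. arXiv:2510.27015.
- Kalavasis, Zadik, Zampetakis (2024). Transfer learning beyond bounded density ratios. arXiv:2403.11963.
- Khemakhem, Kingma, Monti, Hyvärinen (2020). Variational autoencoders and nonlinear ICA. *AISTATS*.
- Magnus (1935). Beziehungen zwischen Gruppen und Idealen in einem speziellen Ring. *Math. Ann.*
- Mészáros, Ujváry, Brendel, Reizinger, Huszár (2024). Rule extrapolation in language models. *NeurIPS*.
- Nörlund (1924). *Vorlesungen über Differenzenrechnung*. Springer.
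- Pin, Reutenauer (1991). A conjecture on the Hall topology for the free group. *Bull. LMS*.
- Pin, Silva (2014). A noncommutative extension of Mahler's theorem on interpolation series. *European J. Combin.*
- Reizinger, Ujváry, Mészáros, Kerekes, Brendel, Huszár (2024). Position: Understanding LLMs requires more than statistical generalization. *ICML*.
- Roeder, Metz, Kingma (2021). On linear identifiability of learned representations. *ICML*.
- Stallings (1965). Homology and central series of groups. *J. Algebra*.
- Tong, Zeng, Zhang (2026). Out of support, not out of reach. arXiv:2610.23528.

## A Notation and comparison of words

Constants $C,c>0$ may change between lines. Attention outputs are convex combinations, so at each layer the states of all words lie in one compact set. The network's maps extend holomorphically near these sets. In particular $f$ is bounded, and we rescale so that $|f|\le1$.

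Real linear combinations of words form an algebra under concatenation, with the empty word as $1$. For a letter $b$, put $\xi_b=b-1$. The monomials $\xi_s=\xi_{s_1}\cdots\xi_{s_j}$ form a basis. We also allow formal series $U=\sum_s c_s\xi_s$. Elements of the free group on $\Sigma$ give series through $b^{-1}=\sum_{i\ge0}(-\xi_b)^i$.

Write $\operatorname{ord}U$ and $\deg U$ for the lowest and highest degrees in $U$. The norms $\|U\|_r=\sum_s|c_s|r^{|s|}$ are submultiplicative, and we put $\|U\|=\|U\|_1$. A series is *convergent* if $\|U\|_r<\infty$ for some $r>0$.

In the basis of words, a polynomial $P$ uses words of length at most $\deg P$, with total absolute coefficient at most $2^{\deg P}\|P\|$. We define $f(uP\sigma)$ by linearity.

**Lemma A.1 (Higher-order influence).** *There is $\rho=\rho(f)>0$ such that, with $R=\rho(|u|+1)$,*

$$
|f(u\,\xi_s\,\sigma)|\le2(j/R)^j\qquad\text{whenever }1\le j=|s|\le R .
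$$

*Proof.* In the word $us\sigma$, multiply the contribution of $s_i$ to the attention numerators and denominators of all later tokens by $\lambda_i\in\mathbb C$. Its contribution to its own attention keeps weight 1. Call the output $F(\lambda)$. There is no positional encoding, so setting $\lambda_i=0$ deletes $s_i$.

Let $\sum_i|\lambda_i|\le2R$. At $\lambda=0$, each token after $u$ has the state it would have directly after $u$. Divide its attention sums by $|u|+2$. At $\lambda=0$, the denominators are then at least $c$.

Suppose the states entering a layer are within a small $\kappa$ of their values at $\lambda=0$. The terms from the prefix and the token itself change by $O(\kappa)$. The weighted terms total $O(\rho)$. So the outgoing states change by $O(\kappa+\rho)$, with constants independent of $u$ and $s$. By induction from $\kappa=0$, a small enough $\rho$ makes $F$ holomorphic, with $|F|\le2$.

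Finally, $f(u\xi_s\sigma)=\int_{[0,1]^j}\partial_1\cdots\partial_jF$. Apply Cauchy's estimate on polydiscs of radius $R/j$. ∎

Let $M$ be a set of words that contains $1$ and is closed under concatenation. Call a series **$M$-expandable** if it equals $\sum_{j\ge0}U_j$, where $U_0\in\mathbb R$ and, for some $C$ and all $j\ge1$,

$$
U_j\in\operatorname{span}M,\qquad \operatorname{ord}U_j\ge j,\qquad \deg U_j\le Cj,\qquad\|U_j\|\le C^j .
$$

**Lemma A.2.**

1. *The $M$-expandable elements of the free group form a subgroup containing $M$.*
2. *Let $G$ be a finitely generated subgroup of the free group, and let $W\subseteq G\cap M$. If only the zero homomorphism $G\to\mathbb R$ vanishes on $W$, then every element of $G$ is $M$-expandable.*

*Proof.* Substituting finitely many expandable series without constant term into a convergent series gives an expandable series. To see this, collect the products of pieces whose indices sum to $j$. There are at most $2^j$ index sequences. Each product lies in $\operatorname{span}M$ and has order at least $j$, degree at most $Cj$ and norm at most $C^j$. The outer coefficients involved total at most $C^j$.

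Applying this to $(1+X)(1+Y)$ and $(1+X)^{-1}$ gives closure under products and inverses. A word $x\in M$ has the expansion $1+(x-1)$. This proves (1).

For (2), $G$ is free by the Nielsen–Schreier theorem. Take a basis $g_1,\dots,g_r$. The hypothesis gives $w_1,\dots,w_r\in W$ whose matrix $J$ of exponent sums in this basis is invertible. Thus

$$
w_i-1=\Omega_i(g_1-1,\dots,g_r-1),\qquad \Omega(X)=JX+\Theta(X),
$$

where $\Theta$ is convergent and has order at least 2.

Consider the map $\Psi\mapsto J^{-1}(Y-\Theta(\Psi))$ on tuples of series in $Y$ without constant term. On the ball $\max_i\|\Psi_i\|_\tau\le2\|J^{-1}\|_\infty\tau$, the term $\Theta(\Psi)$ has size $O(\tau^2)$ and Lipschitz constant $O(\tau)$. For small $\tau$ the map is a contraction of this ball. Its fixed point is convergent and satisfies $\Omega(\Psi(Y))=Y$.

Modulo terms of any given order, substitutions are linear maps of a finite-dimensional space. A one-sided inverse is therefore two-sided, and $\Psi(\Omega(X))=X$. So $g_i-1=\Psi_i(w_1-1,\dots,w_r-1)$ is expandable, and (1) finishes the proof. ∎

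**Lemma A.3 (Comparison).** *Let $v,t$ be words such that $vt^{-1}=\sum_jU_j$ is $M$-expandable. For $k\ge1$, put $P_k=(\sum_{j<k}U_j)\,t\in\operatorname{span}(Mt)$ and $D=\deg P_k$. If $R=\rho(|u|+1)\ge\max(D,2e|v|)$, then*

$$
|f(uv\sigma)-f(uP_k\sigma)|\le2\|P_k\|(D/R)^k+4(e|v|/R)^k .
$$

*For fixed $v,t$ and $k=\lfloor cR\rfloor$ with $c$ small enough, this is exponentially small in $R$.*

*Proof.* The polynomial $v-P_k$ has order at least $k$. It therefore consists of the terms of degree at least $k$ in $v$ and in $-P_k$.

The degree-$j$ part of $v$ has norm $\binom{|v|}{j}\le(e|v|/j)^j$. By Lemma A.1, these parts contribute at most $2\sum_{j\ge k}(e|v|/R)^j\le4(e|v|/R)^k$. The terms of $P_k$ contribute at most $2\|P_k\|(D/R)^k$. The last claim follows from $\|P_k\|\le C^k$ and $D\le Ck$. ∎

## B Rigidity under pumping

**Lemma B.1.** *For every Transformer function $f$ and nonempty word $w$, there is $N_0$ with the following property. Let $|u|\ge N_0$, and let*

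$$
F(n)=\sum_i c_i\,f(uw^ny_i)
$$

*be a finite real combination with nonempty words $y_i$. If $F(n)=O(e^{-cn})$ for some $c>0$, then $F(n)=0$ for all $n\ge0$. If $f$ is branch-free, one can take $N_0=0$.*

*Proof.* There are four steps.

- **Step 1** defines a class of holomorphic functions suited to composition and summation.
- **Step 2** interpolates the hidden states in this class.
- **Step 3** shows that the interpolant of $F$ vanishes.
- **Step 4** removes $N_0$ in the branch-free case.

**Step 1.** Put $N=|u|+1$ and $\omega(z)=(1+|z|/N)^{-1/2}$. For $0<\delta\le1/2$, let

$$
D_\delta=\{|\arg(z+\delta N)|<\delta\}\ \cup\ \{|\arg(z-N/\delta)|<2\pi/3+\delta\}.
$$

We call the two parts the narrow and the wide sector. The domain is star-shaped, contains $[0,\infty)$, and is closed under adding positive reals. For $z\in D_\delta$ and $\tau\ge0$,

$$
|N+z|\ge c(N+|z|),\qquad N+|z+\tau|\ge c(N+\tau).
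$$

For $z\in D_{\delta/2}$, the disc of radius $c(N+|z|)$ about $z$ lies in $D_\delta$. By scaling, these constants depend only on $\delta$.

Call a family of functions $H$, indexed by $u$, *tame* if the following holds with $\delta,C$ independent of $u$. Each $H$ is holomorphic on $D_\delta$, is real on $[0,\infty)$, and has a limit $H_\infty$ with

$$
|H_\infty|\le C,\qquad |H(z)-H_\infty|\le C\omega(z).
$$

Cauchy's estimate gives $|H'(z)|\le C\omega(z)^3/N$ on $D_{\delta/2}$.

*Composition.* Let $\mathcal K$ be the closure of the values of a tame family on $[0,\infty)$, and let $\Phi$ be real-analytic near $\mathcal K$. Then $\Phi\circ H$ is tame. Indeed, let $\delta'$ be small. On the narrow sector of $D_{\delta'}$, the derivative bound puts $H(z)$ within $O(\delta')$ of $H(\max(\operatorname{Re}z,0))$. On the wide sector we have $|z|\ge N/(2\delta')$, so $H(z)$ is within $O(\sqrt{\delta'})$ of $H_\infty$. Hence $H$ stays in a neighbourhood of $\mathcal K$ where $\Phi$ is holomorphic and Lipschitz.

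*Summation.* For tame $G$, define on $D_{\delta/2}$

$$
T(z)=\sum_{i\ge0}\Big(\int_{z+i}^{z+i+1}G\ -\ G(z+i)\Big),\qquad
\mathcal S(z)=\int_0^zG+T(z)-T(0).
$$

The series converges locally uniformly, and $|T(z)|\le\int_0^\infty|G'(z+\tau)|\,d\tau=O(1)$. Also $\mathcal S(0)=0$ and $\mathcal S(z+1)-\mathcal S(z)=G(z)$. Thus $\mathcal S(n)=\sum_{i<n}G(i)$, and

$$
\mathcal S(z)=\int_0^zG+O(1)=zG_\infty+O(N/\omega(z)).\tag{1}
$$

For the last estimate, integrate along a straight segment if $z$ is in the narrow sector, and through the vertex of the wide sector otherwise.

**Step 2.** We prove two claims by induction on the layer, for $|u|\ge N_0$ and every nonempty word $y$.

- There is a tame family $H_y$ such that $H_y(n)$ is the state of the last token of $uw^ny$.
- Its values on $[0,\infty)$ are bounded independently of both $u$ and $y$.

The constants of tameness may depend on $y$, but $N_0$ will not. At the embedding layer, $H_y$ is constant.

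Consider one head of the next layer. For a complex query vector $\kappa$, put

$$
g(\kappa,h)=e^{\langle\kappa,K(h)\rangle}\,(1,V(h)),\qquad
G(\kappa,z)=\sum_{y'\preceq w}g(\kappa,H_{y'}(z)).
$$

Here the pairing is bilinear, and $y'\preceq w$ ranges over the nonempty prefixes of $w$. The function $G(\kappa,\cdot)$ satisfies the tame estimates on a domain independent of $\kappa$, uniformly for bounded $\kappa$. Its sum $\mathcal S(\kappa,z)$ is therefore entire in $\kappa$. With $h_s$ denoting the states of the prefix, define

$$
Z_y(z)=\sum_{s=0}^{|u|}g(\kappa,h_s)+\mathcal S(\kappa,z)+\sum_{y'\preceq y}g(\kappa,H_{y'}(z)),
\qquad \kappa=Q(H_y(z)).\tag{2}
$$

At $z=n$, this is exactly the pair formed by the attention denominator and numerator. The first sum is $O(N)$, and the last is bounded for fixed $y$. So (1) shows that $Z_y(z)/(N+z)$ is tame.

For real $z\ge0$, put $L=N+z|w|+|y|$. By the second inductive claim and the first equality in (1), the first coordinate of $Z_y(z)$ is at least $cL-C$, and $|Z_y(z)|\le CL$. These constants are independent of $u$ and $y$, because the $O(1)$ term in (1) involves only prefixes of $w$ and bounded queries.

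Increase $N_0$ so that $cN\ge2C$. The denominator is then at least $cL/2$, and the attention output is bounded on $[0,\infty)$ independently of $u$ and $y$. Composing with division and then with $\Phi$ completes the induction.

Consequently, $F$ extends to a bounded holomorphic function on some $D_\delta$, real on $[0,\infty)$.

**Step 3.** We first extend the decay from integers to large real $x$. Put $n=\lfloor x\rfloor$ and $i=\lfloor c_1x\rfloor$, with $c_1$ small. Newton interpolation gives, for some $\zeta\in[n,n+i]$,

$$
F(x)=\sum_{j<i}\binom{x-n}{j}\Delta^jF(n)+\binom{x-n}{i}F^{(i)}(\zeta),
$$

where $\Delta$ is the forward difference. The binomial coefficients have modulus at most 1, and $|\Delta^jF(n)|\le C2^je^{-cn}$. Cauchy's estimate on a disc of radius $x/2$ gives $|F^{(i)}(\zeta)|\le C(2c_1)^i$. Hence $F(x)=O(e^{-c_2x})$ for some $c_2>0$.

The function $\tilde F(\zeta)=F(2N/\delta+\zeta^{4/3})$ is holomorphic on the right half-plane, continuous on its closure, and bounded by some $B$. On the positive axis it decays faster than every exponential.

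Fix $A>0$. The function $e^{A\zeta}\tilde F(\zeta)$ has exponential type and is bounded on the positive and imaginary axes. The Phragmén–Lindelöf principle shows that it is bounded in each of the two quadrants. Being bounded in the half-plane, it is at most $B$ there, since this holds on the imaginary axis. Letting $A\to\infty$ gives $\tilde F=0$. As $D_\delta$ is connected, $F=0$.

**Step 4.** Let $f$ be branch-free and $u$ arbitrary. Apply Step 2 to $uw^{n_0}$ for large $n_0$, and shift $z$ by $n_0$. This interpolates every intermediate quantity on a right half-plane.

We extend each interpolant to $\mathbb C\setminus\mathcal E$. The exceptional set $\mathcal E$ will be closed, countable, contained in a left half-plane, and disjoint from $\{0,1,2,\dots\}$. The extension will take the true values at these integers. Note that $\mathbb C\setminus\mathcal E$ is connected.

Composition with entire functions preserves these properties. In a division, the denominator is nonzero at the nonnegative integers, where it takes its true values. It is also nonzero on a far right half-plane, because its limit is nonzero. Its zeros are therefore discrete in $\mathbb C\setminus\mathcal E$, and we add them to $\mathcal E$.

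It remains to extend the sum $\mathcal B(\kappa,z)$ of the first two terms in (2). Use

$$
\mathcal B(\kappa,z)=\mathcal B(\kappa,z+i)-\sum_{j<i}G(\kappa,z+j)
$$

with $i$ large. This is entire in $\kappa$ and has the true values at nonnegative integers. It replaces $\mathcal E$ by $\bigcup_{j\ge0}(\mathcal E-j)$. That union is locally finite, so it has all the required properties.

By Step 3, $F$ vanishes on a half-plane. It therefore vanishes on $\mathbb C\setminus\mathcal E$, which contains every $n\ge0$. ∎

## C Proofs of Theorem 1, Proposition 2 and Theorem 3

**Lemma C.1.** *Let $w\in M$ be nonempty and $|u|\ge N_0$, as in Lemma B.1. If $f$ vanishes on $uMt\sigma$ and $vt^{-1}$ is $M$-expandable, then $f(uv\sigma)=0$.*

*Proof.* Since $w^nP_k\in\operatorname{span}(Mt)$, we have $f(uw^nP_k\sigma)=0$ for all $n,k$. Lemma A.3, with prefix $uw^n$, gives $f(uw^nv\sigma)=O(e^{-cn})$. Apply Lemma B.1 and set $n=0$. ∎

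**Proof of Theorem 1.** A homomorphism from the free group to $\mathbb R$ is a linear function of the counts. Apply Lemma A.2 with $M=W^*$ and $G$ the whole free group, and then Lemma C.1. ∎

**Proof of Proposition 2.** Let $G$ be the fundamental group of the graph at the given vertex, viewed inside the free group on the edges. Counting edges identifies its abelianization with the integer cycle space, and $vt^{-1}\in G$. Apply Lemmas A.2 and C.1. ∎

**Proof of Theorem 3.** Assume (2). Choose a word $u$ leading to the state, a finite spanning set $W$ of loops, and a word $t$ leading on to acceptance. Theorem 1 identifies all of $u\Sigma^*\sigma$. If $u$ is nonempty, this set contains $u^nv\sigma$ for every $v$ and every $n\ge1$. Lemma B.1, with empty prefix and pumping word $u$, then identifies $v\sigma$.

Now assume that (2) fails, and let the automaton have $r$ states. In each strongly connected component, choose a base state and a nonzero linear form that vanishes on the counts of its loops. On a path inside the component, the value of this form depends only on the endpoints: complete the path to a loop using fixed paths from and to the base state.

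An accepting run visits each component in a single interval. Its running count vectors therefore lie on at most $r$ affine hyperplanes. One more hyperplane covers the final letter $\sigma$. So, for each word of $S$ ending in $\sigma$, some nonzero polynomial of degree at most $r+1$ vanishes at all its running count vectors $\nu_0,\dots,\nu_n$.

Uniform attention on one-hot embeddings, including that of the start token, computes $z_s=(1,\nu_s)/(s+1)$. Let $\mu(z)$ list the homogeneous monomials of degree $r+1$. A second uniform attention layer and polynomial maps compute

$$
f(x)=\mathbf 1[x_n=\sigma]\ \det\Big(\frac1{n+1}\sum_{s=0}^n\mu(z_s)\mu(z_s)^\top\Big).
$$

The determinant is zero exactly when a nonzero polynomial of degree at most $r+1$ vanishes at all the $\nu_s$. Thus $f$ vanishes on $S$.

Finally, take any $u$, and suppose such a polynomial vanishes on its running counts. It cannot vanish on all of $\nu_{|u|}+\mathbb N^\Sigma$, so we can extend $u$ to a point where it is nonzero. This reduces the dimension of the space of vanishing polynomials. After finitely many extensions that space is zero, and appending $\sigma$ gives $f\ne0$. ∎

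## D Proofs of Theorems 4 and 5

Let $\chi(x)$ be the number of $a$s minus the number of $b$s in $x$.

**Proof of Theorem 4.** *Witnesses.* For (1), compute the running frequency of $b$, multiply it by $\mathbf 1[x_s=a]$, and average over $s$. The result is zero exactly when no $a$ follows a $b$. For (2), average $\mathbf 1[x_s=\#]\,(\chi(x_{1:s})/(s+1))^2$. This is zero exactly when every completed document is balanced. Both are two-layer branch-free functions.

*Single documents.* If $x\in a^*b^*$ is nonempty, then $a^nx\in S_{\rm single}$ for all large $n$. Lemma B.1 identifies $x$.

*Packed documents.* Let $M=\{d_1,d_2,\dots\}^*$. Define $d_n=a^nb^n\#$ in the free group for every $n\in\mathbb Z$. Each degree-$i$ coefficient of this series is a polynomial in $n$ of degree at most $i$. Hence

$$
\Delta^jd_1=\sum_{i=0}^j(-1)^{j-i}\binom ji d_{1+i}
$$

has order at least $j$, and Newton's formula $d_n=\sum_j\binom{n-1}{j}\Delta^jd_1$ holds coefficientwise.

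The element $\Delta^jd_1$ lies in $\operatorname{span}M$, has degree at most $2j+3$, and has norm at most $2^{3j+3}$. For fixed $n$, the binomial coefficients grow at most polynomially in $j$. Moving $d_1-1$ into the piece of index 1 shows that every $d_n$ is $M$-expandable.

By Lemma A.2, so are $\#=d_0$ and $d_{n+1}d_n^{-1}=a^n(ab)a^{-n}$. The free group on $a,b$ has the basis $\{a,ab\}$, so these conjugates generate its entire subgroup $\{\chi=0\}$. In particular, every balanced document is expandable.

Write the prompt as $x'y\sigma$, where $x'$ consists of completed balanced documents and $y\in\{a,b\}^*$. There are three cases.

- If $\sigma=\#$, then $\chi(y)=0$. Apply Lemma C.1 with $t=ab$.
- If $\sigma\ne\#$ and $\chi(y)\ge1$, apply Lemma C.1 with $t=a^{\chi(y)}$.
- Otherwise, the second case covers $x'a^ny\sigma$ for all large $n$. Apply Lemma B.1.

For general $f$, the same argument works after a prefix in $M$ whose length exceeds the thresholds $N_0$ for the pumping words $d_1$ and $a$. ∎

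**Proof of Theorem 5.** Let $v,v'$ have equal counts. We show that $f(v\sigma)=f(v'\sigma)$.

In the packed case, take $M$ as above and $w=d_1$. Assume first that $\chi(v)\ge1$, and put $t=a^{\chi(v)}$. In the other case, reduce $W$ to words $w_1,\dots,w_r$ whose counts form a basis. Take $M=W^*$ and $w=w_1$, and choose $t$ so that $t\sigma$ is a prefix of some $w_i$.

Let $T,T'$ be the sums of the pieces of index below $k$ in the expansions of $vt^{-1}$ and $v't^{-1}$. Let $\pi$ be the homomorphism that makes all letters commute. Since $\pi(v)=\pi(v')$, the polynomial $\pi(T-T')$ has order at least $k$. We construct $Z\in\operatorname{span}M$ with

$$
\pi(Z)=\pi(w(T-T')),\qquad\operatorname{ord}Z\ge k,\qquad\deg Z\le Ck,\qquad\|Z\|\le C^k .
$$

For $W$, write $\pi(T-T')$ as a polynomial in the elements $\pi(w_i)-1$. Their linear parts are independent, so only monomials of degree at least $k$ occur. Replace each monomial by the corresponding product of the $w_i-1$, in a fixed order, and multiply by $w$.

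In the packed case, put $\alpha=\pi(ab)$ and $\beta=\pi(d_1)$, so that $\pi(d_n)=\alpha^{n-1}\beta$. By the same independence argument, $\pi(T-T')$ is a combination of terms $(\alpha-1)^i(\beta-1)^j$ with $i+j\ge k$. Replace each by $(\Delta^id_1)(d_1-1)^j$. This has order at least $i+j$ and image $\beta(\alpha-1)^i(\beta-1)^j$.

All degrees are $O(k)$, so these changes of basis cost a factor of at most $C^k$. This gives the required $Z$.

Order-blindness now implies

$$
f\big(w^n\,[w(T-T')-Z]\,t\sigma\big)=0,
$$

because all the words involved are training contexts and their coefficients sum to zero for each count vector. Choose $k=\lfloor cn\rfloor$ with $c$ small. Lemma A.1 makes $f(w^nZt\sigma)$ exponentially small. Lemma A.3 then makes

$$
f(w^{n+1}v\sigma)-f(w^{n+1}v'\sigma)
$$

exponentially small, and Lemma B.1 gives $f(v\sigma)=f(v'\sigma)$.

If $\chi(v)\le0$ in the packed case, apply this result to $a^nv$ and $a^nv'$ for large $n$, and use Lemma B.1 again. ∎

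## E Proof of Theorem 6

Loops at each hidden state have spanning counts. Indeed, any closed walk can be inserted into a loop at that state which passes through it, and the two loops differ by its counts. For each state, fix a finite spanning set $W$ of loop words. For each letter $\sigma$, also fix a word $t\sigma$ that can be emitted from that state. All constants below depend only on these finitely many choices and on $p$.

Given $u$, use the choices for its most probable final hidden state. Write the continuation as $v=v_0\sigma$, with $|v_0|<m$. By Lemma A.2, $v_0t^{-1}$ is a product of at most $m$ series that are $W^*$-expandable with a common constant. Multiplying their expansions gives pieces with $\deg U_j\le Cj$ and $\|U_j\|\le C^j\binom{m+j}{j}$. Hence

$$
\deg P_k\le Ck,\qquad \|P_k\|\le\Big(C\frac{m+k}{k}\Big)^k .
$$

We may assume $\rho N\ge C(m+k)$, since otherwise the claimed bound exceeds 1. Apply Lemma A.3 and expand $P_k$ in words:

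$$
|f(uv)|\le\Big(C\frac{m+k}{k}\Big)^k\max_{x\in W^*,\ |xt\sigma|\le Ck}|f(uxt\sigma)|+\Big(C\frac{m+k}{\rho N}\Big)^k .
$$

The chosen state has posterior probability at least the reciprocal of the number of states. Each continuation $xt\sigma$ in the maximum therefore has conditional probability at least $C_1^{-k}$ given $u$, for some $C_1=C_1(p)$. So, simultaneously for all $v$, the maximum is at most

$$
C_1^k\sum_{N<n\le N+Ck}\mathbb E_p\big[\,|f(x_{1:n})|\ \big|\ x_{1:N}=u\big].
$$

Taking the expectation over $u$ and enlarging $C$ proves the theorem. ∎
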